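\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,tabularx}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\pr}{\mathfrak{p}}

\title{Complexity of Strong Implementability with Oracle Access}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Thielen and Krumke showed that strong implementability of a social choice function in pure Bayesian equilibria can be decided in polynomial space, and that payments of polynomial length suffice. Their input lists all type profiles and is therefore exponential in the number~$n$ of agents. They conjectured exponential lower bounds for the case that the type sets are given but the remaining data are accessed through oracles. We show that the answer depends on the denominators of the data. For arbitrary rational data, the problem is \textsf{NEXP}-complete when the oracles are circuits, even with two alternatives and two types per agent. An oracle-polynomial space algorithm exists if and only if \textsf{NP} is contained in polylogarithmic space, and exponential space is necessary under the Exponential Time Hypothesis. Unconditionally, there are instances with at most six types per agent and $O(n)$-bit data that require payments of $\Omega(n2^n)$ bits. If valuations and probabilities have a common denominator of polynomial length, exponentially many queries are still needed, but the conjecture fails for space: oracle-polynomial space suffices, and the length of the payments can be bounded independently of the number of type profiles.
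\end{abstract}

\section{Introduction}

A mechanism designer wants to select an alternative $f(\theta)$ that depends on the privately known types $\theta=(\theta_1,\dots,\theta_n)$ of $n$ selfish agents, and may use payments for this purpose. A mechanism implements $f$ \emph{weakly} if one of its equilibria yields $f$. It implements $f$ \emph{strongly} if, in addition, no equilibrium yields anything else. Strong Bayesian implementation was characterized by Mookherjee and Reichelstein~\cite{MR} through the selective elimination of bad equilibria and, in economic environments, by Jackson~\cite{Jackson} through Bayesian monotonicity.

Thielen and Krumke~\cite{TK} initiated the study of the corresponding decision problem. They proved that it lies in \textsf{PSPACE} and that every payment can be chosen to have polynomial encoding length. Dominant strategy versions were treated afterwards in~\cite{KT,TW}. The bounds of~\cite{TK} are polynomial in the number $|\Theta|$ of type profiles, which is $2^n$ already for two types per agent. For this reason, Thielen and Krumke asked whether there are oracle-polynomial time or space algorithms when the valuations, the prior, and $f$ are available only through oracles. They conjectured exponential lower bounds. We know of no later work on this question.

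In this paper, we determine how far the dependence on $|\Theta|$ can be reduced in both of their results. Let $L$ be the bit length of a single input number, let $k_i$ be the number of types of agent~$i$, and let $N$ be the size of the oracle instance as defined below. Our results are as follows.

\begin{center}
\begin{tabularx}{\linewidth}{l|X|X}
 & common denominator $\le 2^L$ & arbitrary rational data\\\hline
queries & $\Omega(2^n)$ needed & $\Omega(2^n)$ needed\\\hline
space & $\poly(N)$ suffices & $|\Theta|\poly(N)$ suffices; $o(|\Theta|)$ does not, assuming ETH\\\hline
circuit input & in \textsf{PSPACE} & \textsf{NEXP}-complete\\\hline
bits per payment & $O(k_iL)$ suffice & $O(|\Theta|L)$ suffice; tight in the worst case
\end{tabularx}
\end{center}

Here, ETH is the Exponential Time Hypothesis. The conjecture is thus true for time. For space, it is false if the data are, for example, fixed-point numbers, and true under ETH in general. Some complexity assumption is unavoidable, since excluding oracle-polynomial space turns out to be equivalent to showing that \textsf{NP} is not contained in polylogarithmic space. The query, space, and \textsf{NEXP} lower bounds hold for two alternatives and independent uniform binary types. The lower bound on payments uses a prior without full support. In all our hard instances, $f$ is weakly implementable without payments, so the difficulty is caused by the unwanted equilibria alone.

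The two columns differ because a sum of exponentially many short fractions can be exponentially long. (It is stated in \cite[Section~2]{TK} that such sums are short. This fails without a common denominator, but the conclusions of~\cite{TK} remain valid and also follow from Section~\ref{sec:upper}.)

We build on several known ideas. Our mechanism combines the flags and counterflags of~\cite{MR} with the quadratic scoring rule~\cite{Brier}. Scoring rules were used for Bayesian implementation in~\cite{JPZ,ACG}, and the role of consistent deceptions in the presence of payments was identified by Matsushima~\cite{Matsushima}. The space-efficient algorithm uses Kane's method for unary subset sum~\cite{Kane}. Knapsack reductions appear in mechanism design in~\cite{CS}, and we encode equations by prime denominators as in Wojtczak's proof that rational subset sum is strongly \textsf{NP}-complete~\cite{Wojtczak}. The known \textsf{NEXP}-complete version of subset sum (see~\cite{CHLT}) does not help here, since its numbers have exponentially many digits. Moreover, equilibria are eliminated by \emph{strict} inequalities, so we need a positive but doubly exponentially small tolerance in order to express an equation. We construct such a number as the fractional part of a sum whose terms are short and individually computable in polynomial time (Proposition~\ref{tiny}).

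\paragraph{Problem Definition}

We use the model of~\cite{TK} with $n\ge2$ agents. There is a finite set $X$ of alternatives. Agent~$i$ has the type set $\Theta_i=\{0,\dots,k_i-1\}$ and a valuation $V_i:X\times\Theta\to\mathbb{Q}$, where $\Theta=\Theta_1\times\dots\times\Theta_n$. Types are drawn from a common prior $p:\Theta\to\mathbb{Q}$ with positive marginals $p_i(t)$. We write a profile as $(t,r)$ with $t\in\Theta_i$ and $r\in\Theta_{-i}$. The \emph{belief} of type $t$ is $q_i(r|t):=p(t,r)/p_i(t)$.

\begin{definition}
A \emph{mechanism} consists of arbitrary bid sets $S_i$, an outcome function $g:\prod_iS_i\to X$, and payments $P_i:\prod_iS_i\to\mathbb{Q}$. A profile $\sigma$ of maps $\sigma_i:\Theta_i\to S_i$ is an \emph{equilibrium} if the bid of every type maximizes her expected sum of valuation and payment, given $\sigma_{-i}$. The mechanism \emph{weakly implements} $f:\Theta\to X$ if some equilibrium satisfies $g\circ\sigma=f$. It \emph{strongly implements} $f$ if it has an equilibrium and all its equilibria satisfy $g\circ\sigma=f$.
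\end{definition}

\begin{definition}[Oracle Strong Implementability]\mbox{}\\
\begin{tabularx}{\linewidth}{lX}
INSTANCE: & The numbers $k_1,\dots,k_n,L$ in unary, $|X|$ in binary, and oracles for $V_1,\dots,V_n$, $p$, and $f$. All numerators and denominators returned have absolute value at most $2^L$.\\
QUESTION: & Is there a mechanism that strongly implements $f$?
\end{tabularx}
\end{definition}

The \emph{size} of an instance is $N:=\sum_ik_i+\lceil\log|X|\rceil+L$, where logarithms are binary. Note that $|\Theta|\le2^N$. \emph{Oracle-polynomial} means polynomial in $N$, and the query tape counts as space. In \emph{Succinct Strong Implementability}, the oracles are Boolean circuits that are part of the input. An instance \emph{has a common denominator} if there is a positive integer $D\le 2^L$ such that $Dp$ and all $DV_i$ are integer-valued.

\section{Solvability in Oracle-Polynomial Space}\label{sec:upper}

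The linear system in~\cite{TK} has $n|\Theta|$ variables for the payments alone. We first replace it by a system with one variable per type. Write $s\sim t$ if the types $s,t\in\Theta_i$ have the same belief. For $h:\Theta_{-i}\to X$, put
\[
v_i(h|t):=\sum_{r\in\Theta_{-i}}q_i(r|t)\,V_i(h(r),(t,r)),
\]
and let $f_s:=f(s,\cdot):\Theta_{-i}\to X$.

\begin{definition}
A \emph{deception} is a tuple $\alpha$ of maps $\alpha_i:\Theta_i\to\Theta_i$. It is \emph{bad} if $f\circ\alpha\ne f$. It is \emph{consistent} if, for all $i$ and $t\in\Theta_i$, the image of the distribution $q_i(\cdot|t)$ under $\alpha_{-i}$ is $q_i(\cdot|\alpha_i(t))$.
\end{definition}

\begin{definition}
Let $\pi$ be a tuple of maps $\pi_i:\Theta_i\to\mathbb{Q}$, and put $u_i(s):=v_i(f_s|s)+\pi_i(s)$. We call $\pi$ \emph{admissible} if, for all $i$,
\begin{equation}\label{IC}
u_i(t)\ \ge\ v_i(f_s|t)+\pi_i(s)\qquad\text{whenever } s\sim t.
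\end{equation}
A \emph{witness} against a consistent deception $\alpha$ consists of an agent $i$, a type $t\in\Theta_i$, and a function $h:\Theta_{-i}\to X$ such that, with $t':=\alpha_i(t)$,
\begin{equation}\label{W}
v_i(h\circ\alpha_{-i}|t)-v_i(f_{t'}\circ\alpha_{-i}|t)-\pi_i(t')\ >\ v_i(h|s)-u_i(s)\qquad\text{for all } s\sim t'.
\end{equation}
We call $\pi$ \emph{separating} if it is admissible and there is a witness against every bad consistent deception.
\end{definition}

Taking $s=t'$ shows that an agent whose valuation is identically zero never provides a witness.

\begin{theorem}\label{char}
The function $f$ is strongly implementable if and only if a separating $\pi$ exists. In any equilibrium of a mechanism that strongly implements $f$, the expected payments of the types form a separating $\pi$.
\end{theorem}

\begin{proof}
Let $\sigma$ be an equilibrium of such a mechanism, and let $\pi_i(t)$ be the expected payment of type $t$. If $s\sim t$, then type $t$ obtains $v_i(f_s|t)+\pi_i(s)$ by bidding $\sigma_i(s)$. This gives~\eqref{IC}.

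Let $\alpha$ be bad and consistent. The profile $\sigma\circ\alpha$ yields $f\circ\alpha\neq f$ and is therefore not an equilibrium. Hence some type $t$ of some agent $i$ gains by deviating to a bid $b$. Put $t':=\alpha_i(t)$, $h(r):=g(b,\sigma_{-i}(r))$, and $c:=\sum_rq_i(r|t')P_i(b,\sigma_{-i}(r))$. By consistency, the gain means that
\[
v_i(h\circ\alpha_{-i}|t)+c>v_i(f_{t'}\circ\alpha_{-i}|t)+\pi_i(t').
\]
Since $\sigma$ is an equilibrium, $v_i(h|s)+c\le u_i(s)$ for all $s\sim t'$. Eliminating $c$ yields~\eqref{W}.

Conversely, let $\pi$ be separating, and fix one witness against each bad consistent deception. Let $R_i$ be the finite set of all images of beliefs of agent~$i$ under maps $\alpha_{-i}$. It includes the beliefs themselves. An \emph{offer} to agent~$i$ is a triple $(h,c,\rho)$ with $h:\Theta_{-i}\to X$, $c\in\mathbb{Q}$, and $\rho\in R_i$. When the other agents report $r$, it specifies the outcome $h(r)$ and the payment
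\[
c+M_i\bigl(2\rho(r)-\|\rho\|_2^2\bigr).
\]
Agent~$i$ has the following offers, of which those in (b) and (c) are called \emph{flags}:
\begin{itemize}
\item[(a)] $o_s:=(f_s,\pi_i(s),q_i(\cdot|s))$ for each $s\in\Theta_i$;
\item[(b)] $(h_0,0,\rho)$ for each $\rho\in R_i$ that is not a belief of agent~$i$, where $h_0$ is any fixed function;
\item[(c)] $(h,c,q_i(\cdot|t'))$ for each of the fixed witnesses $(i,t,h)$, where $t'$ is as in~\eqref{W} and $c:=\min_{s\sim t'}(u_i(s)-v_i(h|s))$.
\end{itemize}
Suppose that the others report according to $\alpha_{-i}$, and let $\rho_t$ be the image of $q_i(\cdot|t)$. The value of $(h,c,\rho)$ to type $t$ is then
\[
v_i(h\circ\alpha_{-i}|t)+c+M_i\|\rho_t\|_2^2-M_i\|\rho_t-\rho\|_2^2 .
\]
Let $C_i$ be the largest $|c|$ in an offer to $i$. Choose a positive integer $M_i$ with $M_i\|\rho-\rho'\|_2^2>2^{L+1}+2C_i$ for all distinct $\rho,\rho'\in R_i$. Every offer with $\rho=\rho_t$ is then strictly better than every offer with $\rho\ne\rho_t$. This has two consequences.
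\begin{enumerate}
\item Against truthful reports, $o_t$ is a best offer for type $t$. For the offers with $\rho=q_i(\cdot|t)$, this follows from~\eqref{IC} and the choice of $c$ in~(c).
\item If $\alpha$ is bad, then some type $t$ of some agent $i$ has an offer that is strictly better than $o_{\alpha_i(t)}$ against $\alpha_{-i}$. If $\alpha$ is not consistent, take a type for which consistency fails and an offer with $\rho=\rho_t$. Otherwise, take the flag of the witness and use~\eqref{W}.
\end{enumerate}

A bid of agent~$i$ consists of a report $s_i\in\Theta_i$, at most one flag, and a decision whether to \emph{challenge} agent $i-1$ (indices modulo $n$). If exactly one agent raises a flag, that flag determines the outcome. Otherwise, the outcome is $f(s_1,\dots,s_n)$. Agent~$i$ receives the payment of her flag if she raises one, and that of $o_{s_i}$ if not. In addition, a challenge costs $1$. If the challenged agent~$i$ has raised a flag, the challenger receives $2^{L+1}$, and agent~$i$ pays a fine $K_i$. Here, $K_i$ is an integer larger than $2^{L+1}$ plus twice the largest absolute payment in her offers.

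By the first consequence, truthful reporting without flags and challenges is an equilibrium. Now consider any equilibrium, and suppose that type $t$ of agent~$i$ raises a flag. Each type of agent $i+1$ that occurs together with $t$ assigns probability at least $2^{-L}$ to $t$, and hence strictly prefers to challenge. So $t$ is fined with certainty and gains by dropping the flag, a contradiction. Thus no type raises a flag, and consequently no type challenges. The reports form a deception $\alpha$, and each agent can obtain any of her offers by a unilateral deviation. By the second consequence, $\alpha$ is not bad.
\end{proof}

\begin{theorem}\label{short}
If $f$ is strongly implementable, it is strongly implemented by a finite mechanism in which every payment to agent $i$ has encoding length $O(|\Theta|L)$. If the instance has a common denominator, length $O(k_iL)$ suffices. The same bounds hold for the values $\pi_i(t)$ of some separating $\pi$.
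\end{theorem}

\begin{proof}
Put $\lambda:=L$ if there is a common denominator, and $\lambda:=|\Theta_{-i}|L$ otherwise. We prove the bound $O(k_i\lambda)$. For fixed $h$ and $t$, the numbers $p(t,r)$ and $V_i(h(r),(t,r))$ with $r\in\Theta_{-i}$ have a common denominator of at most $2^{2\lambda}$. Hence $v_i(h|t)$ has denominator $2^{O(\lambda)}$, and the entries of each $\rho\in R_i$ have a common denominator $2^{O(\lambda)}$. Also, $|v_i(h|t)|\le2^L$.

Take a separating $\pi$ and fix its witnesses. The conditions \eqref{IC} and~\eqref{W} on $\pi_i$ have the form $\pi_i(s)-\pi_i(s')\ge c$ or $\pi_i(s)-\pi_i(s')>c$. Here $|c|\le2^{L+2}$, and $c$ has denominator at most $2^{a\lambda}$ for an absolute integer constant $a$. As in the usual cycle criterion (cf.~\cite{TW}), regard each condition as an arc from $s'$ to $s$ of weight $c$, allowing loops. Since the system is feasible, every simple cycle has nonpositive weight. If it contains a strict arc, its weight is negative and therefore at most $-2^{-a\lambda k_i}$.

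Adding $\eta:=2^{-a\lambda k_i}/k_i$ to every strict arc thus creates no positive cycle. Redefine $\pi_i(s)$ as the largest weight of a possibly empty path ending in $s$. This solves the system, and each value is a sum of fewer than $k_i$ original weights and fewer than $k_i$ copies of $\eta$. So it has length $O(k_i\lambda)$.

Now build the mechanism of Theorem~\ref{char}. The constants $c$ of the offers have length $O(k_i\lambda)$. Distinct elements of $R_i$ have distance at least $2^{-O(\lambda)}$, so $M_i$ and $K_i$ can be chosen with $O(\lambda+\log k_i)$ bits. The claim follows.
\end{proof}

There are at most $N^N$ deceptions. With a common denominator, the only object that is still too large to be stored is therefore the function $h$ of a witness. Its existence can be decided without storing it.

\begin{proposition}\label{kane}
Suppose that the instance has a common denominator. Given $\pi$ of length $\poly(N)$, a consistent deception $\alpha$, an agent $i$, and a type $t$, one can decide in space $\poly(N)$ whether some $h$ satisfies~\eqref{W}.
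\end{proposition}

\begin{proof}
Find $D$ by trying all candidates. The inequality~\eqref{W} for $s$ has the form $\sum_ra_s(r,h(r))>b_s$, where $b_s$ does not depend on $h$ and
\[
a_s(r,x):=\sum_{r':\,\alpha_{-i}(r')=r}q_i(r'|t)V_i(x,(t,r'))\ -\ q_i(r|s)V_i(x,(s,r)).
\]
Multiply it by the integer $D^3p_i(t)p_i(s)$, add a large constant to each $a_s(r,x)$, and adjust $b_s$. We may then assume that the $a_s(r,x)$ are nonnegative integers of length $\poly(N)$. They and the $b_s$ are computable in space $\poly(N)$.

Choose an integer $\beta=2^{\poly(N)}$ larger than all possible sums $\sum_ra_s(r,h(r))$, and put
\[
e(r,x):=\sum_{s\sim t'}a_s(r,x)\beta^s,\qquad F(y):=\prod_{r\in\Theta_{-i}}\ \sum_{x\in X}y^{e(r,x)}.
\]
The degree of $F$ is less than $d:=\beta^{k_i}$. The coefficient $F_j$ of $y^j$ counts the functions $h$ whose sums are the base-$\beta$ digits of $j$. It thus suffices to run through all $j<d$ whose digits exceed the respective bounds $b_s$, and to test whether $F_j\neq0$.

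For this test we follow~\cite{Kane}. For a prime $\pr$, the sum $\sum_{y=1}^{\pr-1}y^e$ is $-1$ modulo $\pr$ if $\pr-1$ divides $e$, and $0$ otherwise. Hence, for $\pr>d$,
\begin{equation}\label{coef}
F_j\equiv-\sum_{y=1}^{\pr-1}y^{\pr-1-j}F(y)\pmod{\pr}.
\end{equation}
The right-hand side can be evaluated with a constant number of counters and residues. Since $F_j\le|X|^{|\Theta|}$, a nonzero $F_j$ has at most $|\Theta|\log|X|$ prime divisors. So it suffices to try the first $|\Theta|\lceil\log|X|\rceil+1$ primes above $d$. By Chebyshev's estimates, they have length $\poly(N)$.
\end{proof}

\begin{theorem}\label{space}
Oracle Strong Implementability can be decided in space $\poly(N)$ on instances with a common denominator. On arbitrary instances, it can be decided in space $|\Theta|\poly(N)$, and also in nondeterministic time $2^{\poly(N)}$.
\end{theorem}

\begin{proof}
By Theorems~\ref{char} and~\ref{short}, the following algorithm is correct.
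\begin{algorithm}\mbox{}\\\normalfont
\begin{tabularx}{\linewidth}{lX}
1. & Enumerate all admissible $\pi$ within the length bound of Theorem~\ref{short}.\\
2. & For each such $\pi$, enumerate the bad consistent deceptions. For each of them, decide whether some $i$ and $t$ can be completed to a witness.\\
3. & Accept if, for some $\pi$, the answer in Step~2 is always positive.
\end{tabularx}
\end{algorithm}
With a common denominator, admissibility and consistency involve only sums whose partial sums have length $\poly(N)$. Badness is tested by running through $\Theta$, and Proposition~\ref{kane} handles the witnesses. In general, $\pi$, $h$, and all sums fit into space $|\Theta|\poly(N)$, so $h$ can be enumerated. A nondeterministic algorithm guesses $\pi$ and at most $N^N$ witnesses.
\end{proof}

For comparison, \emph{weak} implementability is decidable in oracle-polynomial space on all instances. The proof of Theorem~\ref{char}, using only the offers~(a), shows that it is equivalent to the feasibility of~\eqref{IC}. The relation $s\sim t$ says that $p(s,\cdot)$ and $p(t,\cdot)$ are proportional, which can be tested by $2\times2$ minors. It remains to enumerate the simple cycles of~\eqref{IC} and, for each, to find the sign of a sum of $2^{\poly(N)}$ short fractions. This takes space $\poly(N)$, because iterated addition and multiplication of integers are possible in logarithmic space~\cite{HAB}. Long sums alone thus do not explain the lower bounds that follow.

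\section{The Two-Type Scenario}

A \emph{two-type instance} has $X=\Theta_1=\dots=\Theta_n=\{0,1\}$, the uniform prior, and $f(\theta)=\theta_1$. Moreover, $L\le c_0n$ for a sufficiently large absolute constant $c_0$, only agents $1$ and $2$ have nonzero valuations, and $f$ is weakly implementable without payments.

Let $\mathsf{polyL}$ denote the class of languages decidable in deterministic polylogarithmic space. We use ETH in the following form, which is equivalent to the usual one~\cite{IPZ}: satisfiability of 3-CNF formulas with $\mu$ clauses cannot be decided in deterministic time $2^{o(\mu)}$.

\begin{theorem}\label{lower}\mbox{}
\begin{enumerate}
\item[(a)] Every bounded-error randomized algorithm for Oracle Strong Implementability needs $\Omega(2^n)$ queries, even on two-type instances with integer valuations.
\item[(b)] Assuming ETH, no deterministic algorithm decides all two-type instances in time $2^{o(2^n)}$ or in space $o(2^n)$.
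\item[(c)] Oracle Strong Implementability has an oracle-polynomial space algorithm if and only if $\mathsf{NP}\subseteq\mathsf{polyL}$. The same holds for its restriction to two-type instances.
\item[(d)] Succinct Strong Implementability is \textsf{NEXP}-complete, even for two-type instances.
\end{enumerate}
\end{theorem}

The proof needs some preparation. Given a list of \emph{columns} $(A^0_z,A^1_z)\in\mathbb{Q}^2$, we call a set $U$ of indices \emph{positive} if $\sum_{z\in U}A^0_z>0$ and $\sum_{z\in U}A^1_z>0$.

\begin{proposition}\label{gadget}
Let $n\geq3$, and let columns with entries of length $O(n)$ be indexed by $z\in\{0,1\}^{n-2}$. There is a two-type instance that is strongly implementable if and only if a positive set exists. Each of its oracle queries can be answered in time $\poly(n)$ by reading at most one column.
\end{proposition}

\begin{proof}
Write $\theta=(y,s,z)$ with $y=\theta_1$ and $s=\theta_2$. Fix an integer $H=2^{O(n)}$ that exceeds $\sum_z(|A_z^0|+|A_z^1|)$ for all lists within the length bound. Every agent values alternative $0$ at zero, and agents $3,\dots,n$ also value alternative $1$ at zero. Put
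\[
V_1(1,\theta):=\begin{cases}1&\text{if }\theta_{-1}=(0,\dots,0),\\-1&\text{if }\theta_{-1}=(1,\dots,1),\\0&\text{otherwise,}\end{cases}
\qquad
V_2(1,(y,s,z)):=\begin{cases}-A^s_z&\text{if }y=0,\\-sH&\text{if }y=1.\end{cases}
\]
Agent~1 has expected valuation zero for either report, and the other agents do not influence $f$. Hence $f$ is weakly implementable without payments. Both types of each agent have the same belief, so $\pi$ is admissible exactly if each $\pi_i$ is constant. The constants cancel in~\eqref{W}, and we may take $\pi=0$.

A deception is consistent exactly if all $\alpha_i$ are bijections, that is, if $\alpha(\theta)=\theta\oplus a$ for some $a\in\{0,1\}^n$. It is bad exactly if $a_1=1$. Suppose that $a_1=1$ and $a_{-1}\ne0$. Then agent~1, either of her types, and the indicator function $h$ of the point $a_{-1}$ form a witness: the left-hand side of~\eqref{W} is $2^{1-n}$, and the right-hand side is at most $0$.

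It remains to consider $a=(1,0,\dots,0)$. For agent~1, the two sides of~\eqref{W} are now equal, so a witness must come from agent~2. Describe $h$ by the sets $U:=\{z:h(0,z)=1\}$ and $U':=\{z:h(1,z)=0\}$. After multiplication by $2^{n-1}$, condition~\eqref{W} for type $t$ reads
\[
\sum_{y,z}\bigl(h(y,z)-y\bigr)\bigl(V_2(1,(1-y,t,z))-V_2(1,(y,s,z))\bigr)>0\qquad(s=0,1),
\]
that is,
\[
\sum_{z\in U}(A^s_z-tH)+\sum_{z\in U'}(A^t_z-sH)>0\qquad(s=0,1).
\]
For $t=1$, the inequality with $s=1$ fails. For $t=0$, the inequality with $s=1$ forces $U'=\emptyset$, and the two inequalities then say that $U$ is positive. Theorem~\ref{char} completes the proof.
\end{proof}

\paragraph{Encoding a formula}
Let $\varphi$ be a nonempty 3-CNF formula with $\mu$ clauses. Let $O$ be a set of pairs $(v,c)$ of a variable and a clause that contains all \emph{occurrences}, that is, all pairs with $v$ occurring in $c$. For each variable $v$, order the pairs $(v,c)\in O$ cyclically. Let $\delta(v,c)\in\mathbb{Z}^O$ be the unit vector of $(v,c)$ minus the unit vector of its successor. We form $m:=\mu+|O|$ groups of vectors.
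\begin{itemize}
\item The group of a clause $c$ contains $\sum_vb_v\delta(v,c)$ for each assignment $(b_v)$ of bits to the variables of $c$ that satisfies $c$.
\item The group of a pair $(v,c)\in O$ is $\{0\}$ if the pair is an occurrence, and $\{0,\delta(v,c)\}$ otherwise.
\end{itemize}
Choosing one vector from each group assigns a bit to every pair in $O$. The chosen vectors sum to zero exactly if these bits are constant for each variable. Such a choice therefore exists if and only if $\varphi$ is satisfiable.

Append $m$ further coordinates. Give the vectors of the $j$th group the entry $1$ in the $j$th new coordinate and $-1$ in the cyclically next one. A multiset of vectors with sum zero must now use all groups equally often. Hence
\begin{equation}\label{zs}
\varphi\text{ is satisfiable}\iff\text{some multiset of exactly $m$ vectors has sum zero,}
\end{equation}
and such a multiset contains one vector from each group. Every vector has at most eight nonzero entries, all equal to $\pm1$. We number the coordinates by integers $0\le e<2m$.

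Next, suppose that we are given the following data:
\begin{itemize}
\item pairwise disjoint nonempty finite sets $\mathcal{P}_e$ of primes larger than $m$, one for each coordinate, where $Q$ denotes the product of all these primes;
\item rationals $\gamma_1,\dots,\gamma_T\in[0,1)$, where $T$ is a power of two, such that $\sum_l\gamma_l=I+\varepsilon$ with $I\in\mathbb{Z}$ and $0<\varepsilon\le1/Q$.
\end{itemize}
An \emph{item} is a vector $\xi$ from one of the groups, together with a prime $\pr_e\in\mathcal{P}_e$ for each $e$ with $\xi_e\ne0$. Its \emph{value} is $\sum_{e:\xi_e\neq0}\xi_e/\pr_e$. We create one column for each of the following objects:
\[
\begin{array}{l|ccc|cc}
&c_1&c_2&c_3&a^0&a^1\\\hline
\text{the anchor}&-m&-T&0&0&0\\
\text{an item of value }a&1&0&0&a&-a\\
\text{a term }\gamma_l&0&1&\lceil4T\gamma_l\rceil&\gamma_l&\gamma_l\\
\text{a digit }b\in\{0,\dots,\log(4T^2)\}&0&0&-2^b&-\lfloor2^b/(4T)\rfloor&-\lfloor2^b/(4T)\rfloor
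\end{array}
\]
Let $B$ be an integer larger than the sum of the absolute values of all five entries over all objects. The column of an object is $(a^0+\kappa,\,a^1-\kappa)$, where $\kappa:=c_1B+c_2B^2+c_3B^3$.

\begin{lemma}\label{columns}
These columns have a positive set if and only if $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
Let $U$ be a nonempty set of objects. If the vectors $(c_1,c_2,c_3)$ do not sum to zero over $U$, then $\sum_U\kappa$ is a nonzero multiple of $B$, and $U$ is not positive. They sum to zero exactly if $U$ consists of the anchor, $m$ items, all $T$ terms, and the binary digits of $G:=\sum_l\lceil4T\gamma_l\rceil\le 4T^2$.

Since $\varepsilon\le1/2$, we have $4TI<G\le4TI+3T$. So the digits contribute $-\lfloor G/(4T)\rfloor=-I$ to both rows. If $a$ is the total value of the $m$ items, the two row sums are therefore $\varepsilon+a$ and $\varepsilon-a$. As $a$ is a multiple of $1/Q$, both are positive if and only if $a=0$.

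If $\varphi$ is satisfiable, fix one prime per coordinate and take the vectors given by~\eqref{zs}. This yields $m$ distinct items with $a=0$. Conversely, write the total value of $m$ items as $a=\sum_\pr n_\pr/\pr$ by collecting the terms with the same prime. Then $|n_\pr|\le m<\pr$. If $a=0$, multiplication by $Q$ shows that $\pr$ divides $n_\pr$, so all $n_\pr$ vanish. Summing over $\pr\in\mathcal{P}_e$ shows that the underlying vectors sum to zero in each coordinate $e$. By~\eqref{zs}, $\varphi$ is satisfiable.
\end{proof}

For an explicit formula, suitable terms $\gamma_l$ come from the Chinese Remainder Theorem. If $Q$ is a product of distinct primes and $c_\pr\in\{1,\dots,\pr-1\}$ is the inverse of $Q/\pr$ modulo $\pr$, then
\begin{equation}\label{crt}
\sum_{\pr\mid Q}\frac{c_\pr}{\pr}\equiv\frac1Q\pmod 1.
\end{equation}
For a succinct formula, $Q$ has exponentially many factors, and we do not know how to compute $c_\pr$ in polynomial time. We use instead a beta integral, familiar from elementary prime number estimates~\cite{Nair}, and let additional terms of the sum carry out the computation of the residues.

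\begin{proposition}\label{tiny}
For every integer $\ell\ge14$, there is a list of $2^{O(\ell)}$ rationals in $[0,1)$, each of length $O(\ell)$, whose sum has fractional part in $(0,2^{-8^\ell}]$. Each term can be computed from $\ell$ and its index in time $\poly(\ell)$.
\end{proposition}

\begin{proof}
Put $M:=8^\ell$, $R:=4^\ell$, and
\[
\varepsilon:=R!\int_0^1x^M(1-x)^M\,dx=\sum_{j=0}^M(-1)^j\binom Mj\frac{R!}{M+j+1}.
\]
Then $0<\varepsilon\le R^R4^{-M}\le2^{-M}$. We rewrite this sum modulo $1$.

Let $d:=M+j+1$, so that $d\le2M+1<R^2$. Every prime power $\pr^e$ dividing $d$ with $\pr\le R$ divides $R!$. This is clear for $e=1$. For $e\geq2$, it follows from $e\pr\le(3\ell+2)\sqrt{2M+1}\le R$. Hence the $j$th summand is an integer unless $d=\pr d'$ with a prime $\pr>R$. In that case $d'<R$, so $d'$ divides $R!$, and the summand is congruent to $c/\pr$ modulo $1$ for any integer
\[
c\equiv(-1)^j(d')^{-1}\binom MjR!\pmod\pr.
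\]

We express $c$ as a sum of easily computed residues. Since $M<\pr^2$, we can write $M=M_1\pr+M_0$ and $j=j_1\pr+j_0$ in base $\pr$. Lucas' theorem and the formula for the $R$th finite difference of $x^R$ give
\[
\binom MjR!\equiv\sum_{i=0}^R(-1)^{R-i}\,i^R\binom Ri\binom{M_1}{j_1}\binom{M_0}{j_0}\pmod\pr.
\]
All binomial coefficients on the right have the form $\binom ab$ with $0\le a,b<\pr$. If $0<b<a$, the power sum identity used for~\eqref{coef} gives
\[
\binom ab\equiv\sum_{y=1}^{\pr-1}-(1+y)^ay^{\pr-1-b}\pmod\pr,
\]
because $b$ is the only integer in $[0,a]$ that is congruent to $b$ modulo $\pr-1$. In all other cases, $\binom ab$ is trivially $0$ or $1$, and it is congruent to the sum of $\pr-1$ copies of its negative.

Multiplying out, $c$ becomes a sum of residues indexed by $(i,y_1,y_2,y_3)$. Each of them is computable in time $\poly(\ell)$ by repeated squaring and Euclid's algorithm. We index the list by bit strings of length $O(\ell)$ that encode tuples $(j,\pr,i,y_1,y_2,y_3)$. The term is the corresponding residue in $\{0,\dots,\pr-1\}$ divided by $\pr$, provided that all indices are in range and $\pr>R$ is a prime divisor of $M+j+1$. Otherwise, the term is $0$. Primality is decidable in polynomial time~\cite{AKS}, and the terms sum to $\varepsilon$ modulo~$1$.
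\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
(a) Apply Proposition~\ref{gadget} to the columns $(x_z,x_z)$ with $x_z\in\{0,1\}$. The instance is strongly implementable exactly if some $x_z$ equals $1$. Computing the OR of $2^{n-2}$ bits with bounded error takes $\Omega(2^n)$ queries.

(b) Given $\varphi$, let $O$ be the set of occurrences, so that $m\le4\mu$. Let each $\mathcal{P}_e$ consist of a single one of the first $2m$ primes above $m$. Take the terms from~\eqref{crt} and pad them with zeros. This gives $\Theta(\mu)$ columns with entries of length $O(\log\mu)$, all computable in space $O(\log\mu)$. After padding with zero columns, Lemma~\ref{columns} and Proposition~\ref{gadget} yield a two-type instance with $2^n=\Theta(\mu)$ that is strongly implementable exactly if $\varphi$ is satisfiable. An algorithm running in time $2^{o(2^n)}$ would thus refute ETH. An algorithm using space $o(2^n)$ runs within this time.

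(c) In the reduction just given, $N=O(\log\mu)$, and queries can be answered in logarithmic space. An oracle-polynomial space algorithm for two-type instances therefore puts 3-SAT, and hence all of \textsf{NP}, into $\mathsf{polyL}$.

Conversely, write the tables of $V_i$, $p$, and $f$ in a fixed-width format and pad them to length $2^{N^a}$ for a sufficiently large constant $a$. By Theorem~\ref{space}, the padded yes-instances form a language in \textsf{NP}. If this language is in $\mathsf{polyL}$, we can simulate its algorithm in space $\poly(N)$, obtaining each input bit from the oracles when it is needed.

(d) Membership follows from Theorem~\ref{space}. For hardness, we reduce from Succinct 3-SAT, which is \textsf{NEXP}-complete (see~\cite[Chapter~20]{Papadimitriou}). Here, $\varphi$ has $2^\nu$ variables and $2^\nu$ clauses, and a given circuit computes each clause from its index. By padding, we may assume that $\nu$ is large.

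Let $O$ be the set of \emph{all} pairs $(v,c)$, with successor $(v,c+1\bmod2^\nu)$. Then $m=2^\nu+4^\nu$, and the nonzero entries of the vectors in a given group can be listed in polynomial time. Let $\mathcal{P}_e$ be the set of primes between $(m+e)^3$ and $(m+e+1)^3$. It is nonempty by Ingham's theorem~\cite{Ingham} that there is a prime between any two sufficiently large consecutive cubes. The product of the primes up to $x$ is at most $4^x$, so $Q\le2^{54m^3}$. Take the terms from Proposition~\ref{tiny} with $\ell:=\lceil\log(4m)\rceil$. Then $0<\varepsilon\le2^{-64m^3}\le1/Q$.

Each object, including an item with its at most eight primes, has a canonical description of $O(\nu)$ bits, and descriptions can be recognized in polynomial time. Strings that describe no object receive the zero column. For $B$ we can take a fixed power of two with $O(\nu)$ bits. Every column then has length $O(\nu)$ and is computable from its index in polynomial time. Lemma~\ref{columns} and Proposition~\ref{gadget} give a two-type instance with $n=O(\nu)$ whose circuits can be constructed in polynomial time.
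\end{proof}

\section{Necessity of Long Payments}

Finally, we show that the general bound of Theorem~\ref{short} cannot be improved. The following result needs no complexity assumption and applies to mechanisms with arbitrary bid sets.

\begin{theorem}\label{long}
There is a constant $c_1$ with the following property. Let $n,m\ge2$, $T:=m^{n-1}$, and $\ell\ge c_1\log T$ be integers. Then there is an instance with two alternatives, $k_1=6$, $k_2=\dots=k_n=m+2$, and $L=O(\ell)$ such that
\begin{enumerate}
\item $f$ is weakly implementable without payments,
\item $f$ is strongly implementable, and
\item in every equilibrium of every mechanism that strongly implements $f$, some payment that is made with positive probability has denominator larger than $2^{T\ell/2}$.
\end{enumerate}
\end{theorem}

For $m=2$ and $\ell=\Theta(n)$, this gives payments of $\Omega(n2^n)$ bits. For $m\ge n$, we have $|\Theta|=6(m+2)^{n-1}\le6e^2T$, so the payments need $\Omega(|\Theta|L)$ bits.

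\begin{proof}
There are three \emph{regions} $\kappa\in\{0,1,2\}$. Agent~1 has the types $(\kappa,b)$ with $b\in\{0,1\}$. The type set of every other agent is a disjoint union $Z_0\cup Z_1\cup Z_2$ with $|Z_0|=|Z_1|=1$ and $|Z_2|=m$. The prior first draws $\kappa$ uniformly. It then draws $b$ and the other agents' types independently and uniformly from $\{0,1\}$ and $Z_\kappa$. Two types of an agent have the same belief exactly if they lie in the same region.

Let $r^0$ be the only element of $Z_0^{n-1}$, and put $\theta^0:=((0,0),r^0)$. Define $f(\theta^0):=0$ and $f(\theta):=1$ for all other $\theta$.

By Chebyshev's estimates, we can choose distinct primes $\pr_z\in(2^\ell,2^{\ell+1})$ for the $T$ profiles $z\in Z_2^{n-1}$. Let $Q$ be their product, and write the sum in~\eqref{crt} as $I+1/Q$ with $0\le I<T$. The numbers $w_z:=c_{\pr_z}/\pr_z-I/T$ have length $O(\ell)$, and their mean is $\varepsilon:=1/(TQ)<2^{-T\ell}$.

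Put $V_1(0,\theta):=1$ if $\theta_1\in\{(0,0),(2,0)\}$, and $V_1(0,((2,1),z)):=w_z$ for $z\in Z_2^{n-1}$. All other valuations are zero. The expected valuation $w(t)$ of type $t$ of agent~1 for alternative $0$ is thus
\[
w(0,0)=w(2,0)=1,\qquad w(2,1)=\varepsilon,\qquad w(0,1)=w(1,0)=w(1,1)=0.
\]
Against truthful reports, agent~1 influences the outcome only in region $0$, where she gains nothing by lying. The other agents are indifferent. This proves the first claim.

Let $\pi$ be admissible, and put $\Delta:=\pi_1(0,1)-\pi_1(0,0)$. Condition~\eqref{IC} for agent~1 in region $0$ says that $0\le\Delta\le1$. Let $\alpha$ be consistent. Consistency for agent~1 shows that, for each region $\kappa$, there is a region $\phi(\kappa)$ with $\alpha_j(Z_\kappa)=Z_{\phi(\kappa)}$ for all $j\ge2$. Consistency for agent~2 then shows that $\alpha_1$ maps the two types of region $\kappa$ bijectively to those of region $\phi(\kappa)$.

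Only agent~1 can provide a witness. Consider a type $t$ with $\alpha_1(t)=(0,b)$. In~\eqref{W}, the function $h$ enters only through $x:=h(r^0)$. By~\eqref{IC}, the maximum of the right-hand side over $s$ is $-\pi_1(0,x)$, attained at $s=(0,x)$. Hence $t$ can be completed to a witness if and only if
\begin{equation}\label{test}
\bigl(b=0\text{ and }\Delta>w(t)\bigr)\quad\text{or}\quad\bigl(b=1\text{ and }\Delta<w(t)\bigr).
\end{equation}

We now prove the third claim. For $\kappa\in\{1,2\}$, consider the deception that maps $(\kappa,b)$ to $(0,b)$, maps $Z_\kappa$ to $Z_0$, and fixes all other types. It is consistent and bad. For a type $t$ outside region $\kappa$, condition~\eqref{W} fails at $s=t$. By~\eqref{test}, a separating $\pi$ must therefore satisfy $\Delta>w(\kappa,0)$ or $\Delta<w(\kappa,1)$. Together with $0\le\Delta\le1$, the case $\kappa=1$ gives $\Delta>0$, and the case $\kappa=2$ gives $\Delta<\varepsilon$.

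By Theorem~\ref{char}, these inequalities hold for the expected payments in any equilibrium of a mechanism that strongly implements $f$. In region $0$, agent~1 knows the other agents' types, so $\pi_1(0,0)$ and $\pi_1(0,1)$ are actual payments. Their difference lies in $(0,\varepsilon)$. The product of their denominators thus exceeds $1/\varepsilon>2^{T\ell}$.

For the second claim, put $\pi_1(0,1):=\varepsilon/2$ and set all other values of $\pi$ to zero. This $\pi$ is admissible. Let $\alpha$ be consistent.
\begin{itemize}
\item If $\phi(1)=0$, the type of region $1$ that is mapped to $(0,0)$ satisfies~\eqref{test}.
\item If $\phi(2)=0$, the type of region $2$ that is mapped to $(0,1)$ satisfies~\eqref{test}.
\item If $\alpha_1$ exchanges $(0,0)$ and $(0,1)$, the type $(0,0)$ satisfies~\eqref{test}.
\item If $\phi(0)\ne0$, then $\phi(0)=1$ because $|Z_2|>|Z_0|$. The type $(0,0)$ and $h\equiv0$ form a witness, since~\eqref{W} reads $1>0$.
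\end{itemize}
In the remaining case, $\alpha(\theta)=\theta^0$ holds exactly for $\theta=\theta^0$, so $\alpha$ is not bad. Hence $\pi$ is separating, and Theorem~\ref{char} shows that $f$ is strongly implementable.
\end{proof}

\end{document}
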